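# Coverage of a Problem Space by Independent Cases: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of McSherry's coverage theorem for recursive adaptation, which states that any $k_1+k_2-1$ mutually independent cases suffice to cover a $k_1\times k_2$ problem space. When the cases are added to the library one at a time, each either occupies an empty column or causes two rows that differed in coverage to agree from then on. The theorem follows by counting the additions of the two kinds. No lemmas, reductions to smaller problem spaces, or results about graphs are needed, and the original restriction to at most one unknown case in each estimation triple is retained.

## 1 Introduction

How many cases a library needs is a basic question in case-based reasoning. For CREST, a reasoner that estimates a target case from three others, an answer for two attributes is given by the main theorem of [McSherry, 1999], numbered Theorem 3 there. It states that $k_1+k_2-1$ cases cover a $k_1\times k_2$ problem space whenever none of them can be estimated from the rest. The original proof uses three lemmas and two inductions, in which rows and columns are deleted and then restored.

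The underlying operation, completing the fourth corner of a rectangle, also occurs in experimental design [Birkes *et al.*, 1976], matrix completion [Király and Tomioka, 2012], and bootstrap percolation [Nagy and Süli, 2025]. A standard technique is to regard the known entries as the edges of a bipartite graph [Singer and Cucuringu, 2010]. This leads to a shorter proof of McSherry's theorem by way of paths, cycles and spanning trees.

The proof in this paper dispenses with these as well. Rows are grouped by comparing their coverage, now and at all later stages in the growth of the library, so the chains of cases that link one row to another never have to be examined. Two familiar ideas are borrowed. One is counting the merges in a partition, as in the analysis of Kruskal's [1956] algorithm. The other is identifying objects whose future behavior is the same, as in automata theory [Nerode, 1958].

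The necessary definitions are given in Section 2. In Section 3, the argument is illustrated by an example and the theorem is proved. In Section 4, the proof is compared with earlier arguments.

## 2 Recursive Adaptation and Coverage

The notions in this section are those of [McSherry, 1999], stated for two attributes. A *problem space* is a product $P=D_1\times D_2$ of sets of sizes $k_1$ and $k_2$. The case $(a,b)$ is said to lie in *row* $a$ and *column* $b$. A *library* is a subset $L$ of $P$, whose members are called *known* cases. A column is *occupied* if it contains a known case, and *empty* otherwise.

For $a\ne a'$ and $b\ne c$, the four cases

$$(a,b),\quad (a',b),\quad (a,c),\quad (a',c)$$

are the corners of a rectangle, and any three of them form an *estimation triple* for the fourth. The difference heuristic, for instance, estimates the value of $(a,c)$ as

$$est(a',c)+est(a,b)-est(a',b).$$

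The ratio heuristic, for positive values, multiplies and divides instead. Coverage depends only on which triples are available, so the values play no further part.

CREST allows one member of a triple to be estimated recursively, but requires the other two to be known.

**Definition 1** *A case is covered by a library $L$ if this follows by finitely many applications of two rules:*

1. *Every case in $L$ is covered.*
2. *A case is covered if it has an estimation triple in which two cases belong to $L$ and the third is covered.*

*The problem space is fully covered if all its cases are covered.*

**Definition 2** *The cases in $L$ are mutually independent if no $C\in L$ is covered by $L-\{C\}$.*

An application of either rule remains valid when the library is enlarged. A member of a mutually independent library is therefore not covered by any subset of the other members.

## 3 Coverage in a Growing Library

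Table 1 follows the growth of the library of 7 cases in McSherry's $4\times4$ cylinder volume example. For each row, it lists the columns in which that row is covered after each addition.

Table 1. Covered columns of each row as 7 cases are added to an empty library.

| Stage | Case added | Its column was | Row 1 | Row 2 | Row 3 | Row 4 |
|---|---|---|---|---|---|---|
| 1 | (1,1) | empty | 1 | – | – | – |
| 2 | (1,2) | empty | 1,2 | – | – | – |
| 3 | (2,4) | empty | 1,2 | 4 | – | – |
| 4 | (3,2) | occupied | 1,2 | 4 | 1,2 | – |
| 5 | (3,3) | empty | 1,2,3 | 4 | 1,2,3 | – |
| 6 | (4,1) | occupied | 1,2,3 | 4 | 1,2,3 | 1,2,3 |
| 7 | (4,4) | occupied | all | all | all | all |

Four of the cases go into empty columns, and each of the other three creates a lasting agreement between rows. Rows 1 and 3 agree from stage 4 onwards, row 4 joins them at stage 6, and row 2 at stage 7. In contrast, the agreement of rows 3 and 4 at stage 3 is temporary. Only lasting agreements are counted in the proof.

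**Theorem 1** [McSherry, 1999] *If $P$ is a $k_1\times k_2$ problem space, where $k_1,k_2\ge2$, and $L\subseteq P$ consists of $k_1+k_2-1$ mutually independent cases, then $L$ fully covers $P$.*

**Proof** Add the cases of $L$ one at a time, in any order, to an empty library. Call two rows *tied* at a given stage if, at that stage and at each later one, they are covered in the same columns as each other. Ties divide the $k_1$ rows into equivalence classes, which by definition can merge but never split.

Suppose $(a,b)$ is added to a column already occupied by $(a',b)$. Just before the addition, rows $a$ and $a'$ are not tied, since $(a',b)$ is covered and, by independence, $(a,b)$ is not. At every stage after it, both cases are known, so the two rows agree in column $b$. They also agree in every other column $c$, since either of $(a,c)$ and $(a',c)$ forms, with these two known cases, an estimation triple for the other. The rows have therefore become tied, and the number of classes has fallen.

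Hence at most $k_1-1$ cases are added to occupied columns, while at most $k_2$ are added to empty ones. As there are $k_1+k_2-1$ cases, both bounds are attained. At the last stage, then, all rows are in one class and every column is occupied. Each column is thus covered in one row, and so in all rows. ∎

## 4 Comparison With Earlier Arguments

McSherry [1999] first shows that a covering library meets every row and column, and that one additional case extends coverage to a new attribute value. Square problem spaces are then treated by an induction which locates a row and a column with exactly one known case each, and excludes the possibility that this is the same case. A second induction deals with rectangular spaces. None of these steps is needed in Section 3, where the problem space stays fixed and its shape is immaterial.

The simplest alternative known to the present author is the spanning-tree argument. Take the rows and columns as vertices, with an edge for each known case. Király and Tomioka [2012, Proposition 2.15] show that unrestricted completion of rectangles fills the array exactly when this graph is connected. Singer and Cucuringu [2010] identify trees as the minimal patterns that determine a generic rank-one rectangular matrix. To obtain Theorem 1 along these lines, one argues as follows.

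*Step 1.* By induction along a path from row $a$ to column $b$, show that $(a,b)$ is covered, taking care that each triple contains two known cases.

*Step 2.* Apply Step 1 to a cycle with one edge removed, to show that the graph of an independent library has no cycles.

*Step 3.* Show that a graph with $v$ vertices, $v-1$ edges and no cycles is connected, for example by counting components as the edges are added.

*Step 4.* Apply Step 1 again to obtain full coverage.

The proof in Section 3 keeps only the single use of an estimation triple inside Step 1 and a count of the kind used in Step 3. The remaining work in the graph argument translates between connection and coverage, and it disappears when the classes are defined by coverage itself. In particular, the induction along a path is not concealed in the definition of a tie. Ties are transitive because equality of sets is transitive, and it is never necessary to know whether tied rows are joined by a path. Independence applies directly, with no description of what a redundant library looks like.

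Among arguments that work directly with rows, the closest is that of Nagy and Süli [2025, Proposition 2.2]. They replace two rows that have known entries in a common column by their union, check that completion survives the replacement, and use induction on the number of rows. Their conclusion is the complementary one that fewer than $k_1+k_2-1$ entries can never fill the array, even when completion is unrestricted.

## 5 Conclusions

McSherry's theorem on mutually independent cases has been proved, for all $k_1,k_2\ge2$ and with CREST's restricted recursion, from one observation about estimation triples and one count. Independence is used only to ensure that each case is not covered by its predecessors. The proof therefore also shows that an author who starts with an empty two-attribute library, and always adds a case that is not yet covered, reaches full coverage within $k_1+k_2-1$ additions.

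The simplification concerns the proof that every case can be estimated. When the sequence of triples for a particular target case is wanted, a path in the bipartite graph remains a natural way to find it.
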